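# Stability of Wide Fork-Join Networks with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching queueing networks allow jobs to fork, and they are stable whenever every server has load below one. We study what replaces this criterion when the forked tasks must be joined again. In our model a job traverses a partially ordered set of stations. At station $v$ it forks into one exponential task of rate $\mu_v$ per server and waits for all of them. Jobs arrive at rate $\alpha$, and a completed job creates $q<1$ new jobs on average. Assume that all loads are below one, and let $g$ be the maximum of $\prod_v(1-\alpha/\mu_v)^{-1}$ over all chains of stations. If $qg<1$, the network is stable for all station widths and all non-idling disciplines. If $qg>1$ and all stations are sufficiently wide, it is transient under processor sharing. It is then also transient under FIFO, at the same loads, if tasks rejoin their queue with probability sufficiently close to one. In particular, fork-join networks of single-class exponential FIFO servers can be unstable at arbitrarily small load.

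## 1 Introduction

Capacity planning for parallel systems usually starts from a simple rule: solve the traffic equations, and check that each server receives less work than it can perform. For Jackson networks this rule is a theorem [12]. Brázdil and Kiefer [8] extended it to *branching* networks, in which the completion of one job may start several others.

In a branching network, jobs that were started together never wait for each other. Parallel programs do wait: they distribute a request over many servers and continue when all answers to that request have arrived. The number of servers involved can be large [10]. We show that such joins invalidate the rule, and we find the rule that replaces it for wide networks with one feedback loop.

**Example 1 (multi-tier service).** Requests arrive at rate $\alpha$ and pass through $k$ tiers. In each tier a request needs one task from each of $m$ processor-sharing servers of rate $\mu$. With probability $q$ the final result is rejected and the request starts again. Every server has load $\rho=\alpha/((1-q)\mu)$.

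If the tasks of a request run one after another, this is a Jackson network. If they run in parallel and the request waits only for one designated server per tier, it is a branching network. Both are stable for all $\rho<1$. If the request waits for all its tasks, our theorem gives the threshold
$$\rho^*=\frac{1-q^{1/k}}{1-q}.$$
For $\rho<\rho^*$ the network is stable for every $m$. For $\rho^*<\rho<1$ it is unstable for all sufficiently large $m$. With ten tiers and a rejection probability of one percent, $\rho^*\approx0.37$.

The reason is that wide stations form convoys. Suppose that a large batch of $n$ jobs reaches a station. The servers finish its tasks in independent random orders. Therefore almost every job has an unfinished task somewhere until the queues are almost empty. This takes time $n/(\mu-\alpha)$, during which new arrivals are caught as well. About $n/(1-\alpha/\mu)$ jobs then leave together, and the next station has meanwhile been starved. One circuit of the network multiplies the batch by $q(1-\alpha/\mu)^{-k}$.

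Our main theorem (Theorem 3) states that this calculation, applied to a critical path, gives the exact threshold for any precedence order on the stations and any rates with loads below one. Below the threshold, no choice of widths and no non-idling discipline can destabilize the network. Above it, processor sharing does so once the stations are wide enough. Thus, apart from the boundary case, processor sharing is in the wide limit as bad as the worst non-idling discipline.

*Related work.* Without joins, processor-sharing networks with Poisson input are stable whenever all loads are below one [4]. Stability results for fork-join networks include those for acyclic FIFO networks [3, 14] and for monotone networks [2]. Monotonicity is lost when tasks overtake each other and must be matched with their own siblings. Atar, Mandelbaum and Zviran [1] study this disorder as a heavy-traffic control problem. Gao, Iravani and Perry [11] treat the stability of fork-join systems with redundancy and heterogeneous servers. Probabilistic split-join systems [13] have joins, but no arrival stream and no contention for servers.

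Instability below full load is well known for *multiclass* networks [15, 16], including FIFO [5, 6] and LIFO [7] networks. The closest example is Bramson's [6], in which many quick services keep jobs at a station and cause instability at arbitrarily small load. Our growing cycle is of the same kind, with a join in place of the quick services. Here, however, every server has a single class of tasks, and we obtain matching conditions for stability and instability. We use fluid limits in the manner of [9, 16]. Our Lyapunov function is a maximum of linear functions, as is the one in [8].

## 2 Preliminaries

*Networks.* A *fork-join network* consists of

- a finite nonempty partially ordered set $(V,\prec)$ of *stations*, whose minimal elements are called *sources*;
- a rate $\mu_v>0$ and an integer *width* $m_v\ge1$ for each station $v$;
- a Poisson arrival rate $\alpha>0$;
- an offspring distribution with finite support in $\mathbb N$ and mean $q\in(0,1)$.

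Station $v$ has $m_v$ servers $s$, each of rate $\mu_s=\mu_v$. We extend $\prec$ to servers and put $U_v:=\{u\mid u\prec v\}$.

A job has one *task* for every server. It *reaches* $v$ when all its tasks in $U_v$ are finished. From then on its unfinished tasks at $v$ are *ready* and wait in the queues of their servers. When all its tasks are finished, the job is *completed* and independently creates new jobs according to the offspring distribution. We write $N(t)$ for the number of uncompleted jobs.

The traffic equation is $\lambda=\alpha+q\lambda$, so the *load* of station $v$ is $\rho_v=\alpha/((1-q)\mu_v)$. **We assume throughout that $\rho_v<1$ for all $v$.**

*Disciplines.* A server $s$ with a nonempty queue finishes tasks at total rate $\mu_s$. A *discipline* divides this rate among the tasks in the queue, depending on the history and possibly on random choices. All disciplines are therefore non-idling. *Processor sharing* (PS) divides the rate equally. Under FIFO($p$), where $0\le p<1$, the first task in the queue is served at rate $\mu_s/(1-p)$. After the service it moves to the end of the queue with probability $p$ and is finished otherwise. The loads do not depend on $p$.

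Under PS and FIFO($p$) the network is a continuous-time Markov chain. It is irreducible on the states reachable from the empty state, because $q<1$.

*Gains.* Put $\gamma_v:=(1-\alpha/\mu_v)^{-1}$. For $U\subseteq V$ define
$$g(U):=\max_{C\subseteq U\text{ a chain}}\ \prod_{v\in C}\gamma_v,\qquad c(U):=\frac{g(U)-1}{\alpha},$$
with $g(\emptyset)=1$. Let $g:=g(V)$ and $g_v:=\gamma_v\,g(U_v)$. Note that $\rho_v<1$ is equivalent to $q\gamma_v<1$.

*Fluid paths.* The *type* $\sigma$ of a job is the set of its unfinished tasks. New jobs have the *full* type and completed jobs have type $\emptyset$. A *fluid path* consists of Lipschitz functions $y_\sigma\ge0$ and nondecreasing Lipschitz functions $C_{\sigma,s}$ starting at $0$. Here $y_\sigma$ is the mass of jobs of type $\sigma$, and $C_{\sigma,s}$ counts the tasks finished at $s$ for jobs of that type. We require $C_{\sigma,s}=0$ unless $s$ is ready in $\sigma$.

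Put $B:=y_\emptyset$, with $B(0)=0$, and let $X_s$ be the sum of $y_\sigma$ over the types in which $s$ is ready. The defining equations are
$$y_\sigma(t)=y_\sigma(0)+\mathbf 1_{\sigma\text{ full}}\,(\alpha t+qB(t))+\sum_{s\notin\sigma}C_{\sigma\cup\{s\},s}(t)-\sum_{s\in\sigma}C_{\sigma,s}(t),\tag{1}$$
$$\sum_\sigma\dot C_{\sigma,s}\le\mu_s,\quad\text{with equality if }X_s>0.\tag{2}$$
Statements about derivatives hold almost everywhere. A *PS fluid path* also satisfies
$$\dot C_{\sigma,s}=\mu_s\,y_\sigma/X_s\quad\text{if }X_s>0.\tag{3}$$

We use the following masses of jobs:

- $A(t)=A(0)+\alpha t+qB(t)$: all jobs, including completed ones, so that $N=A-B$;
- $Z_s$ and $D_s=A-Z_s$: jobs whose task $s$ is unfinished and finished, respectively;
- $Y_U$: jobs with an unfinished task in $U$;
- $I_v=A-Y_{U_v}$: jobs that have reached $v$.

For a server $s$ of station $v$ and any $w\succ v$ we have
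$$X_s=Z_s-Y_{U_v}=I_v-D_s,\qquad B\le D_s,\qquad I_w\le D_s.\tag{4}$$
By (2), $0\le\dot D_s\le\mu_s$, and $\dot D_s=\mu_s$ if $X_s>0$.

A fluid path is *symmetric* if servers of the same station have equal $X_s(0)$. They then have equal $X_s(t)$ for all $t$, since by (2) the larger of two such queues cannot gain on the smaller. In this case we write $X_v,Z_v,D_v$.

*Classes.* We will follow groups of jobs from finitely many fixed times, called *checkpoints*. Given a checkpoint $\tau$ and a set $\Lambda$ of types, split the jobs into those whose type at time $\tau$ lies in $\Lambda$ and all others, including those created later. Each part is a *class*, and so is the set of all jobs. A PS fluid path *with classes* comes with the corresponding splittings of $y$ and $C$ after each checkpoint. Each part satisfies (1) and (3), where $X_s$ is still the total queue and new jobs enter the second part only.

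*Fluid limits.* Fix a horizon $T$ and checkpoints. Consider a run of duration $Tn$, and divide time and all counts by the *scale* $n$. Count arrivals, task completions and, under FIFO($p$), services. Keep separate counts for each server, current type, list of types at past checkpoints, and number of offspring. The run is *$\zeta$-quiet* if each of these finitely many scaled counts stays within $\zeta$ of its compensator (its integrated rate).

**Lemma 2.**

1. *For fixed $\zeta>0$, and fixed $p$ in the FIFO case, a run fails to be $\zeta$-quiet with probability at most $Ke^{-n/K}$. The constant $K$ does not depend on $n$ or on the preceding history.*
2. *Take a sequence of $\zeta$-quiet runs with $n\to\infty$, $\zeta\to0$ and at most $n$ initial jobs. A subsequence converges uniformly to a fluid path, called a fluid limit. If the runs use PS, or FIFO($p$) with $p\to1$, the limit can be taken to be a PS fluid path with classes.*

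The proof is in Appendix A.1.

## 3 Results

**Theorem 3.** *Fix the stations, their order, their rates, the arrival rate and the offspring distribution, with $\rho_v<1$ for all $v$.*

1. *Let $qg<1$. For all widths and every discipline there is $\theta>0$ such that the initially empty network satisfies $\sup_t\mathbb E\,e^{\theta N(t)}<\infty$. In particular, under PS and every FIFO($p$) the network is ergodic, and the stationary number of jobs has an exponential moment.*
2. *Let $qg>1$. There is $m_0$ such that the network is transient under PS whenever $m_v\ge m_0$ for all $v$. For each such choice of widths there is $p_0<1$ such that it is also transient under FIFO($p$) for all $p\in[p_0,1)$.*

For rational data the criterion can be checked in polynomial time, by computing the numbers $g_v$ in topological order.

**Corollary 4.** *For every $\rho\in(0,1)$ there is a fork-join network in which every server has load $\rho$ and which is transient under PS and under some FIFO($p$).*

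*Proof.* In Example 1 take $q=1/2$ and $k$ so large that $2(1-2^{-1/k})<\rho$. Then $qg>1$. ∎

Section 3.1 bounds the time for which a set of stations can stay nonempty, which gives part 1. Section 3.2 shows that wide stations under PS nearly attain this bound. The main difficulty there is to keep the convoy together forever. Jobs that escape early return through the feedback loop, and they might prolong a busy period and turn a sudden release into a gradual one. We show that each release has a front steep enough to prevent this, and that the mass of early jobs grows more slowly than the convoy.

### 3.1 Stable networks

**Lemma 5.** *Let $U\subseteq V$ be downward closed. Consider any fluid path and $t'\le t$, and put $\Delta:=B(t)-B(t')$.*

1. *The total time in $[t',t]$ during which $Y_U>0$ is at most $c(U)\big(\max_{s\text{ in }U}Z_s(t')+q\Delta\big)$.*
2. *If $Y_U(t')=0$, then $Y_U(t)\le q\,g(U)\Delta$.*

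*Proof.* We may assume $U\ne\emptyset$. For a chain of servers $s_1\prec\dots\prec s_l$ at stations $v_1,\dots,v_l\in U$, consider the linear form $\sum_i c_iZ_{s_i}$ with
$$c_i:=(\gamma_{v_i}-1)\,\gamma_{v_{i+1}}\cdots\gamma_{v_l}/\alpha .$$
Writing $\Gamma:=\prod_i\gamma_{v_i}$, we have $\sum_ic_i=(\Gamma-1)/\alpha\le c(U)$ and $c_1\mu_{v_1}=\Gamma$. Adding or deleting a server at the front of the chain leaves the other coefficients unchanged. Let $F$ be the maximum of these forms. At almost every time, $\dot F$ equals the derivative of every maximizing form.

Suppose $Y_U>0$, so that $F>0$, and take a shortest maximizing chain. Then $Z_{s_1}>0$, as otherwise we could delete $s_1$. Also $Z_s=0$ for all $s\prec s_1$, as otherwise prepending $s$ would increase the form. Hence $X_{s_1}=Z_{s_1}>0$, and
$$\dot F\le\frac{\Gamma-1}{\alpha}(\alpha+q\dot B)-\Gamma\le c(U)\,q\dot B-1.$$
Where $Y_U=0$ we have $F=0$ and $\dot F=0$. Integration gives part 1.

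For part 2 we may replace $t'$ by the last zero of $Y_U$ up to time $t$. Part 1 then gives $t-t'\le c(U)q\Delta$. So $Y_U(t)\le\alpha(t-t')+q\Delta\le qg(U)\Delta$. ∎

**Lemma 6.** *Suppose there is $\vartheta$ such that every fluid limit under a given discipline satisfies $N(t)=0$ for $t\ge\vartheta N(0)$. Then the conclusions of Theorem 3(1) hold for this discipline.*

The proof is in Appendix A.2.

*Proof of Theorem 3(1).* Suppose that a fluid path has $N>0$ on $(t',t)$. Since $N(t)\ge0$, we have $(1-q)\Delta\le N(t')+\alpha(t-t')$. Lemma 5(1) gives $t-t'\le c(V)(N(t')+q\Delta)$. Together these yield
$$(1-qg)(t-t')\le c(V)\,N(t').$$
So $N$ vanishes by time $c(V)N(0)/(1-qg)$ and never becomes positive again. Apply Lemma 6. ∎

*Remark.* Overtaking is essential for instability. Suppose that all servers finish tasks in the order in which the jobs were created, as under FIFO(0) with consistent tie-breaking. Then $Y_U=\max_{s\text{ in }U}Z_s$ for every nonempty $U$. If $N>0$, a $\prec$-minimal server with $Z_s=N$ therefore has $X_s>0$. From $\dot N=\dot Z_s$ we get $\dot B=\mu_s$, so $\dot N=\alpha-(1-q)\mu_s<0$. By Lemma 6, loads below one suffice in this case.

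### 3.2 Unstable networks

Assume $qg>1$. Let $G_1<\dots<G_J=g$ be the distinct values of $g_v$, and let $G_0:=1$. Define
$$V_j:=\{v\mid g_v\le G_j\},\qquad T_j:=c(V_j)=(G_j-1)/\alpha .$$
Each $V_j$ is downward closed. For $j<J$ let $M_j$ be the set of minimal elements of $V\setminus V_j$. Then $V_{j+1}\setminus V_j\subseteq M_j$, and $M_0$ is the set of sources. A source $v$ has $g_v=\gamma_v<1/q<g$. So $J\ge2$, and all sources lie in $V_{J-1}$.

An ideal convoy of initial mass $1$ is held by the stations in $M_j$ during $(T_j,T_{j+1})$. While it is held by $v$, the queue length there is
$$x_v(t):=1+\alpha t-\mu_v\big(t-c(U_v)\big).$$
This function is linear and decreasing, and it vanishes at $(g_v-1)/\alpha$.

We use the checkpoints $\tau_0:=0$ and $\tau_j:=(T_j+T_{j+1})/2$ for $1\le j<J$. Put $\tau_J:=T_J+1$, take the horizon $T:=T_J+2$, and fix $\beta\in(1,qg)$. Given $\eta>0$, call a job *fresh* if it has at least $(1-\eta)m_v$ unfinished tasks at every source $v$.

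**Proposition 7.** *There are $\eta,\delta>0$ and $m_0$ such that the following holds if all widths are at least $m_0$. Consider a symmetric PS fluid path with classes, with $N(0)=1$ and initial mass at most $\delta$ of jobs that are not fresh. Then there is $t\le T$ such that*

- *$N>1/2$ on $[0,t]$ and $N(t)>\beta$;*
- *the uncompleted jobs that are not fresh at time $t$ have mass less than $\delta N(t)$.*

Appendix A.4 derives Theorem 3(2) by iterating this proposition. To prove the proposition we need to know how fast jobs lose their tasks. For $t'<t$ put
$$r_v(t',t):=\exp\Big(-\int_{t'}^t\frac{\mu_v}{X_v(u)}\,du\Big).$$
Since $X_v$ is Lipschitz, $r_v(t',t)=0$ if $X_v$ vanishes somewhere in $[t',t]$.

**Lemma 8.** *Consider a symmetric PS fluid path, and let $y'_\sigma$ be the masses of a class on $[t',t]$. Let $h\ge0$ be a function on sets of tasks that is nonincreasing under inclusion. Let $\bar h(\sigma)$ be the expectation of $h$ on the random subset of $\sigma$ that keeps each task at $v$ independently with probability $r_v(t',t)$. If $a$ is the mass of new jobs entering the class during $[t',t]$, then*
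$$\sum_\sigma y'_\sigma(t)h(\sigma)\le\sum_\sigma y'_\sigma(t')\bar h(\sigma)+a\,\bar h(\mathrm{full}).$$
*Equality holds if $a=0$ and $h$ depends only on stations that all jobs of the class have reached by time $t'$.*

The proof is in Appendix A.3.

*Parameters.* Let $L$ be large, and put
$$\delta:=e^{-L^2},\qquad\eta:=L^{-1/2}.$$
We then take $m_0$ sufficiently large in terms of $L$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$. They and all constants below depend only on the data fixed in Theorem 3. In particular, they do not depend on the widths or on the fluid path. Fix a path as in Proposition 7. Since $B\le A$, we have $1\le A=O(1)$ on $[0,T]$.

We prove the following statement $(H_j)$ by induction for $0\le j<J$, with suitable constants $\kappa_j>0$.

- (i) $Z_v(t)\ge x_v(t)-o(1)$ for all $v\in M_j$ and $t\ge\tau_j$.
- (ii) Call a job *early* if at time $\tau_j$ it has fewer than $\kappa_jm_v$ unfinished tasks at some $v\in M_j$. This includes the jobs completed by then. The early jobs have mass at most $\delta+o(\delta)$.

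Statement $(H_0)$ holds with $\kappa_0=1/2$. Indeed, for a source $v$, symmetry gives $Z_v(0)\ge(1-\eta)(1-\delta)$, and $\dot Z_v\ge\alpha-\mu_v$.

Now assume $(H_j)$. Then $B(\tau_j)<2\delta$. Let $t^*$ be the minimum of $\tau_{j+1}$ and the first time at which $B=2\delta$. For $j\ge1$ we have $T_j(1+2\delta)<\tau_j$, so by Lemma 5(1) the function $Y_{V_j}$ vanishes somewhere in $[0,\tau_j]$. Lemma 5(2) gives
$$Y_{V_j}(t)\le qG_jB(t)\qquad\text{for all }t\ge\tau_j.\tag{5}$$
For $j=0$ this is trivial.

The *bulk* consists of the jobs that exist at time $\tau_j$, are not early, and have by then finished all tasks in $V_j$. It is a class, and its mass is at least $1/2$. The non-early jobs, including those created after $\tau_j$, also form a class.

Fix a nonempty $P\subseteq V_{j+1}\setminus V_j$. For $t\ge\tau_j$ let $R(t)$ be the mass of bulk jobs that have finished all tasks in $P$. Let $Q(t)$ be the corresponding mass of non-early jobs. Both functions are continuous and nondecreasing, and they start at $0$. The next lemma describes the front of the release.

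**Lemma 9.**

1. *If $R(t)\le2\delta/L$, then $Q(t)=o(\delta)$.*
2. *Suppose $R(t_0)=\delta/L$ for some $t_0\le t^*$. Then $Z_v(t_0)=O(\delta)$ for all $v\in P$, and $t_0\ge T_{j+1}-o(1)$.*
3. *Suppose in addition that $X_v=O(\delta)$ on $[t_0,t_0+\delta]$ for all $v\in P$. Then $R(t_1)=2\delta/L$ for some $t_1\in[t_0,t_0+\delta]$. Put $t_2:=t_0+\delta L^{1/3}$. Every station $w$ with*
$$I_w(t)-I_w(t_0)\ge q\big(R(t)-R(t_0)\big)\qquad\text{for all }t\ge t_0\tag{6}$$
*satisfies $r_w(t_1,t_2)\ge1-\eta/2$.*

*Proof.* Put $f_v(t):=1-r_v(\tau_j,t)$ and $\varphi:=\prod_{v\in P}f_v^{m_v}$. Let $b_{\mathbf k}$ be the mass of bulk jobs with $k_v$ unfinished tasks at each $v\in P$ at time $\tau_j$. Only indices with $\kappa_jm_v\le k_v\le m_v$ occur. The equality case of Lemma 8 gives
$$R=\sum_{\mathbf k}b_{\mathbf k}\prod_{v\in P}f_v^{k_v}\ \ge\ \varphi/2.\tag{7}$$

*Part 1.* By (5), the non-early jobs outside the bulk have mass $O(\delta)$ at time $\tau_j$. Lemma 8 therefore gives $Q\le R+O(\delta)\varphi^{\kappa_j}+O(\varphi)$. By (7) this is $o(\delta)$ when $R\le2\delta/L$.

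*Part 2.* Let $v\in P$. If $X_v>\delta$ throughout $[\tau_j,t_0]$, then (7) gives
$$R(t_0)\le O(1)\,\big(1-e^{-\mu_vT/\delta}\big)^{\kappa_jm_0}<\delta/L$$
for large $m_0$, a contradiction. So there is a last time in $[\tau_j,t_0]$ at which $X_v\le\delta$. At that time $Z_v=O(\delta)$, by (4), (5) and $U_v\subseteq V_j$. From then until $t_0$ we have $\dot Z_v=\alpha+q\dot B-\mu_v\le\dot B$, and $B\le2\delta$. Hence $Z_v(t_0)=O(\delta)$. By (i), $x_v(t_0)\le o(1)$. As $x_v$ vanishes at $T_{j+1}$, the bound on $t_0$ follows.

*Part 3.* If $0<f_v<1$, then
$$\frac{\dot f_v}{f_v}=\frac{\mu_v}{X_v}\cdot\frac{1-f_v}{f_v}\ge\frac{\mu_v}{X_v}\log\frac1{f_v}.$$
Once $f_v=1$, it stays at $1$. Differentiating (7), we find a constant $c_0>0$ with
$$\dot R\ge\frac{c_0}{\delta}\,R\,\log\frac1\varphi\qquad\text{on }[t_0,t_0+\delta].$$
While $R\le\delta L$, inequality (7) gives $\log(1/\varphi)\ge L^2/2$. Therefore $R$ passes $2\delta/L$ at a time $t_1$ and reaches $\delta L$ at a time $t'$ with
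$$t'-t_0=O(\delta\log L/L^2).$$

By (6), $X_w(t)\ge q(R(t)-\delta/L)-\mu_w(t-t_0)$. This is at least $q\delta/(2L)$ on $[t_1,t']$ and at least $q\delta L/2$ on $[t',t_2]$. Hence
$$\int_{t_1}^{t_2}\frac{\mu_w}{X_w}\,dt=O(\log L/L)+O(L^{-2/3})=o(\eta).\qquad∎$$

**Lemma 10.** *If $j+1<J$, then $(H_j)$ implies $(H_{j+1})$.*

*Proof.* We claim that there is a constant $\kappa_{j+1}>0$ such that, for every $w\in M_{j+1}$:

$(*)$ The non-early jobs with fewer than $\kappa_{j+1}m_w$ unfinished tasks at $w$ at time $t^*$ have mass $o(\delta)$.

Note that $x_w(\tau_{j+1})$ is a positive constant, because $g_w\ge G_{j+2}$.

*Case 1: $w\in M_j$.* By (i), (4) and (5), $X_w\ge x_w(\tau_{j+1})/2$ on $[\tau_j,t^*]$. So $r_w(\tau_j,t^*)$ is bounded below by a constant $r>0$. Take $\kappa_{j+1}\le\kappa_jr/2$. Lemma 8 and Chebyshev's inequality bound the mass in $(*)$ by $O(1/m_0)=o(\delta)$. Statement (i) for $w$ is inherited.

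*Case 2: $w\notin M_j$.* Put $P:=U_w\setminus V_j$. This is a nonempty subset of $V_{j+1}\setminus V_j$, and $c(U_w)=T_{j+1}$. The non-early jobs that have reached $w$ have mass at most $Q$, and the other non-early jobs have all their tasks at $w$ unfinished. So if $R(t^*)<\delta/L$, then $(*)$ follows from Lemma 9(1).

Otherwise take $t_0\le t^*$ with $R(t_0)=\delta/L$. By (ii) and Lemma 9(1), $I_w(t_0)\le2\delta$. Hence
$$B(t)\le D_w(t)\le2\delta+\mu_w(t-t_0)\qquad\text{for }t\ge t_0.\tag{8}$$
Since $t_0\ge c(U_w)-o(1)$ by Lemma 9(2), it follows that
$$Z_w(t)=A(t)-D_w(t)\ge x_w(t)-o(1)\qquad\text{for }t\ge t_0.\tag{9}$$

By (8), $A$ grows by only $O(\delta)$ on $[t_0,t_0+\delta]$. So $X_v\le Z_v=O(\delta)$ there for $v\in P$. A bulk job reaches $w$ exactly when it finishes $P$, so (6) holds. Thus Lemma 9(3) applies to $w$.

Suppose $t^*>t_2$. At time $t_0$ all servers in $U_w\subseteq V_j\cup P$ have $Z_s=O(\delta)$. By Lemma 5, $Y_{U_w}$ vanishes somewhere in $[t_0,t_2]$ and is $O(\delta)$ on $[t_2,t^*]$. By (4) and (9), $X_w\ge x_w(\tau_{j+1})/2$ on $[t_2,t^*]$.

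Consequently, whenever $t^*>t_1$, the number $r_w(t_1,t^*)$ is bounded below by a constant $r>0$. Take $\kappa_{j+1}\le r/2$. Lemma 8 on $[t_1,t^*]$ bounds the mass in $(*)$ by $Q(t_1)+O(1/m_0)=o(\delta)$. If $t^*\le t_1$, that mass is at most $Q(t_1)$. This proves $(*)$.

Since $M_{j+1}\ne\emptyset$, statements (ii) and $(*)$ give $B(t^*)\le\delta+o(\delta)<2\delta$. So $t^*=\tau_{j+1}$. Summing $(*)$ over $w$ and adding the early jobs yields (ii) for $j+1$.

It remains to check (i) in Case 2. The argument for (5) now gives $Y_{V_{j+1}}(\tau_{j+1})=O(\delta)$, so $R(t^*)\ge1/2-O(\delta)$. Hence $t_0$ exists, and (9) is the required bound. ∎

*Proof of Proposition 7.* By Lemma 10, $(H_j)$ holds for $j=J-1$. Put $U:=V_{J-1}$ and $P:=V\setminus U$. A bulk job is completed exactly when it finishes $P$. By (ii) and Lemma 9(1),
$$B(t)\le\delta+o(\delta)\qquad\text{whenever }R(t)\le2\delta/L.\tag{10}$$

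*The release begins.* If $R(t^*)<\delta/L$, then (10) gives $t^*=T_J+1$. By Lemma 5(1), $N$ would vanish by that time. This is impossible, since $N=A-B\ge1-2\delta$ on $[0,t^*]$. So $R(t_0)=\delta/L$ for some $t_0\le t^*$, and $t_0\ge T_J-o(1)$.

*The sources catch the new jobs.* Each $v\in P$ has a source $w\prec v$. By (4), for $t\ge t_0$,
$$X_v(t)\le D_w(t)-D_v(t_0)\le Z_v(t_0)+\mu_w(t-t_0).$$
So the hypothesis of Lemma 9(3) holds. Every source $w$ has $I_w=A$ and therefore satisfies (6).

Apply Lemma 8 on $[t_1,t_2]$ to all jobs, with $h$ the indicator of not being fresh. By Chebyshev's inequality, $\bar h(\mathrm{full})=O(1/(\eta^2m_0))=o(\delta)$. Let $E$ be the mass of jobs, completed or not, that are not fresh at time $t_2$. We obtain
$$E\le A(t_1)+o(\delta)\le A(t_0)+O(\delta),\tag{11}$$
where the second inequality uses (10).

*The last stations empty.* A job that has reached $v\in P$ is not fresh. Hence
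$$D_v(t_2)-D_v(t_1)\le E-D_v(t_0)\le Z_v(t_0)+O(\delta)=O(\delta).$$
This is less than $\mu_v(t_2-t_1)$, so $X_v$ vanishes somewhere in $[t_1,t_2]$.

Choose such a time for each $v\in P$, and add the stations of $P$ to $U$ in the order of these times. For a fixed set $W$, the mass $A-Y_W$ of jobs that have finished $W$ is nondecreasing. If $W\supseteq U$ and $X_v=0$, then $Y_{W\cup\{v\}}=Y_W$. It follows that
$$B(t_2)\ge A(t_1)-Y_U(t_1).\tag{12}$$

*The proportion of early jobs decreases.* By (11), (12), (5) and (10), the uncompleted jobs that are not fresh at $t_2$ have mass
$$E-B(t_2)\le Y_U(t_1)+o(\delta)\le\big(qG_{J-1}+o(1)\big)\,\delta .$$
On $[0,t_1]$ we have $N\ge1-2\delta$. On $[t_1,t_2]$ we have $B\le E\le1+\alpha t_0+O(\delta)$, and so
$$N(t)=1+\alpha t-(1-q)B(t)\ge q(1+\alpha t_0)-O(\delta)\ge qg-o(1).$$
Since $G_{J-1}<g$ and $\beta<qg$, the time $t_2$ has the required properties for large $L$. ∎

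## 4 Conclusions

For fork-join networks with exponential tasks and one feedback loop, we have determined when stability holds for all widths, except on the boundary $qg=1$. The condition involves a product along a critical path. It cannot be replaced by any fixed positive bound on the individual loads. Processor sharing attains the worst case, whereas serving jobs in a common order restores the traffic condition.

The proof gives no practically useful bound on $m_0$, and for FIFO($p$) it needs $p$ close to one. Does the same threshold hold for every fixed $p>0$? It would also be interesting to treat nested feedback loops, and to add schedulers that control the offspring, as in [8].

## A Proofs

### A.1 Proof of Lemma 2

All the counting processes have unit jumps and bounded rates. Part 1 is therefore the exponential martingale inequality, followed by a union bound.

For part 2, the compensators of arrivals and task completions are Lipschitz, with a constant independent of $p$. By the Arzelà–Ascoli theorem they converge along a subsequence, and by quietness so do the counts. Among completed jobs, each offspring number occurs in the limit in proportion to its probability. This gives (1), also for classes. If the limit has $X_s>0$ on a closed interval, then server $s$ is busy throughout that interval in all sufficiently late runs. This gives (2). Under PS the completion rate $\mu_sy_\sigma/X_s$ converges uniformly on such an interval, which gives (3), also for classes.

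Now consider FIFO($p$) with $p\to1$. For each server, type and class, the compensator of task completions is $1-p$ times the compensator of services. It therefore suffices to find the proportion of services that go to type $\sigma$ in the given class.

Let $X_s(t)>0$ in the limit, and take a short interval $[t,t+\varepsilon]$. Only $O(\varepsilon n)+o(n)$ jobs are created or change their type during this interval. Divide the services at $s$ into rounds, where a round serves once every task present at its beginning. Each full round has $n(X_s(t)+O(\varepsilon)+o(1))$ services. Of these, $n(y'_\sigma(t)+O(\varepsilon)+o(1))$ go to type $\sigma$ in the class, where $y'_\sigma$ is the corresponding mass.

The number of services in the interval is asymptotic to $\mu_s\varepsilon n/(1-p)$. So the number of rounds tends to infinity, and a final incomplete round is negligible. The proportion is thus $y'_\sigma(t)/X_s(t)+O(\varepsilon)+o(1)$. Passing to the limit and then letting $\varepsilon\to0$ gives (3). ∎

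### A.2 Proof of Lemma 6

We may assume $\vartheta\ge1$. There are $\zeta>0$ and $n_0$ such that, for $n\ge n_0$, every $\zeta$-quiet run at scale $n$ that starts with at most $n/(2\vartheta)$ jobs has at most $n/(4\vartheta)$ jobs after time $n/2$. Otherwise Lemma 2(2) would give a fluid limit with $N(0)\le1/(2\vartheta)$ and $N(1/2)>0$.

Fix $t$ and $\ell\ge n_0$. Apply this observation to the intervals $[t-n,t-n/2]$ for $n=t,t/2,t/4,\dots$, as long as $n\ge\ell$. By Lemma 2(1), all these runs are quiet except with probability exponentially small in $\ell$, uniformly in $t$. If they are quiet, then, since $N(0)=0$, we have $N(t-n)\le\ell$ for the first $n<\ell$ in the sequence.

Jobs are created at bounded rate and in bounded batches. So only $O(\ell)$ jobs appear in the remaining time, again except with exponentially small probability. Thus $N(t)$ has an exponential tail uniformly in $t$.

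Under PS and FIFO($p$) there are finitely many states with a given number of jobs. The laws of the chain are therefore tight, and the irreducible chain is positive recurrent. The stationary exponential moment follows from Fatou's lemma. ∎

### A.3 Proof of Lemma 8

First consider the stations with $r_v(t',t)=0$, and delete their tasks from the argument of $h$. This can only increase $h$, and it leaves $\bar h$ unchanged. In the equality case it does not change the left side either. Indeed, the relevant tasks were ready at $t'$, so none remains once $X_v$ has vanished. We may thus assume that $h$ depends only on stations with $X_v>0$ throughout $[t',t]$. The sums over $s$ below range over the servers of these stations.

Define $\bar h_u$ like $\bar h$, using $r_v(u,t)$. Then $\bar h_{t'}=\bar h$ and $\bar h_t=h$. Put
$$d_{u,s}(\sigma):=\frac{\mu_s}{X_s(u)}\big(\bar h_u(\sigma\setminus\{s\})-\bar h_u(\sigma)\big)\ \ge0.$$
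The backward equation for independent deletions is $\partial_u\bar h_u(\sigma)=-\sum_{s\in\sigma}d_{u,s}(\sigma)$. Let $a(u)$ be the mass of new jobs that enter the class during $[t',u]$. By (1) and (3),
$$\frac{d}{du}\sum_\sigma y'_\sigma(u)\bar h_u(\sigma)=\dot a(u)\,\bar h_u(\mathrm{full})-\sum_\sigma y'_\sigma(u)\sum_{s\in\sigma\text{ not ready}}d_{u,s}(\sigma).$$
Since $\bar h_u(\mathrm{full})\le\bar h(\mathrm{full})$, integration gives the inequality. In the equality case the right side is zero. ∎

### A.4 Proof of Theorem 3(2)

Fix $\eta,\delta,m_0$ as in Proposition 7, and fix widths $m_v\ge m_0$. Call a state with $n>0$ uncompleted jobs a *convoy* if at most $\delta n$ of them are not fresh. The *imbalance* of a state is the largest difference between two queue lengths at the same station.

We claim that there are $\zeta>0$, $n_0$ and $p_0<1$ with the following property under PS and under FIFO($p$) with $p\ge p_0$. Every $\zeta$-quiet run at scale $n\ge n_0$ that starts in a convoy of size $n$ and imbalance at most $\zeta n$ reaches a convoy of size at least $\beta n$ within time $Tn$, without becoming empty.

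Otherwise there are counterexamples with $\zeta\to0$, $n\to\infty$ and, in the FIFO case, $p\to1$. By Lemma 2(2), a subsequence converges to a symmetric PS fluid path with classes. Proposition 7 applies to this path. Its conclusions are strict inequalities, so they hold for all sufficiently late runs of the subsequence. This contradiction proves the claim.

Now fix one of these disciplines and start with $n$ jobs of the full type. This state is reachable from the empty state. Apply the claim repeatedly, each time stopping at the first convoy that is larger by a factor of at least $\beta$. As long as this succeeds, the $i$th convoy has size $n_i\ge\beta^in$ and is reached by time $Tn_i/(\beta-1)$. By Lemma 2(1), the probability that one of these runs is not quiet is at most $\sum_iK\exp(-\beta^in/K)$. This tends to $0$ as $n\to\infty$.

It remains to control the imbalance. Realize the task completions at server $s$ as those points of a Poisson process $\Pi_s$ of rate $\mu_s$ that find its queue nonempty. Servers $s,s'$ of one station have the same input and the same initial queue length. The Lipschitz property of reflection at zero gives
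$$|X_s(t)-X_{s'}(t)|\le2\sup_{u\le t}|\Pi_s(u)-\Pi_{s'}(u)|.$$
Put $\zeta':=\zeta/(1+T/(\beta-1))$. By the strong law of large numbers, with probability tending to $1$ as $n\to\infty$, the right side is at most $\zeta'(n+t)$ for all $t$ and all such $s,s'$. On this event the $i$th convoy has imbalance at most $\zeta n_i$ for every $i$.

For large $n$, all steps therefore succeed with positive probability, and the network never becomes empty. The irreducible chain is transient. ∎
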